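# The Exact Complexity of the Fermat–Weber Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fermat–Weber problem, or Euclidean $1$-median, asks for the point that minimizes the sum of distances to $n$ given points of $\mathbb R^d$. This point can be approximated to polynomially many bits in polynomial time. We determine the complexity of the exact problem. Locating the median relative to a hyperplane, and comparing the optimal costs of two instances, are both polynomial-time equivalent to $\mathsf{PosSLP}$, the problem that captures polynomial-time computation with unit-cost exact arithmetic. Hardness holds even when the points are the incidence vectors of the edges of a bipartite graph of bounded degree.

We also prove, unconditionally, that the smallest nonzero difference between the costs of two such instances with $m$ points is $2^{-2^{\Theta(m)}}$. Finally, for every $k\ge2$, deciding whether a Euclidean $k$-median clustering can be improved is in $\mathsf{NP}$ if and only if $\mathsf{PosSLP}$ is in $\mathsf{NP}$.

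## 1 Introduction

The subject of this paper is the following problem.

**Definition 1.1 (Fermat–Weber, $k$-median).** For a finite multiset $\mathcal X\subset\mathbb R^d$, let
$$\Phi(x,\mathcal X)=\sum_{p\in\mathcal X}\|x-p\|,\qquad \Phi^*(\mathcal X)=\min_{x\in\mathbb R^d}\Phi(x,\mathcal X).$$
A minimizer is a *median* of $\mathcal X$. The Euclidean $k$-median problem asks for a partition of $\mathcal X$ into at most $k$ clusters $\mathcal X_i$ that minimizes $\sum_i\Phi^*(\mathcal X_i)$.

A graph $G$ defines the point set $\mathcal X(G)=\{e_u+e_v: uv\in E(G)\}$, and we write $\Phi^*(G)$ for its optimal cost. Bhattacharya, Goyal and Jaiswal [BGJ20] used these point sets, for triangle-free graphs of bounded degree, to prove hardness of approximation for Euclidean $k$-median. Their main obstacle was the evaluation of $\Phi^*$. A $k$-means cluster has a rational center and a rational cost, whereas no formula is available for a median.

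The lack of a formula does not by itself imply computational hardness. Eigenvalues of integer matrices are not expressible by radicals either, yet they can be compared exactly in polynomial time. This leaves a basic question.

> *How hard is it to solve the Fermat–Weber problem exactly?*

Since the answer is usually irrational, we ask for exact comparisons.

**Definition 1.2.** In $\mathsf{FW\text{-}Location}$, the input is a non-collinear multiset $\mathcal X\subset\mathbb Z^d$, a vector $a\in\mathbb Z^d$ and an integer $b$. The question is whether the median $x$ satisfies $\langle a,x\rangle>b$. In $\mathsf{FW\text{-}Comparison}$, the input is two multisets $\mathcal X,\mathcal Y$ of integer points, and the question is whether $\Phi^*(\mathcal X)<\Phi^*(\mathcal Y)$.

**Definition 1.3 ([ABKM09]).** In $\mathsf{PosSLP}$, the input is a straight-line program that computes an integer $N$ from the constant $1$ using $+,-,\times$. The question is whether $N>0$.

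**Theorem 1 (Main Theorem).** *Both $\mathsf{FW\text{-}Location}$ and $\mathsf{FW\text{-}Comparison}$ belong to $\mathsf P^{\mathsf{PosSLP}}$, and both are $\mathsf{PosSLP}$-hard under polynomial-time many-one reductions. Hardness holds for the point sets of bipartite graphs of maximum degree at most $200$.*

Allender *et al.* [ABKM09] showed that $\mathsf P^{\mathsf{PosSLP}}$ consists of the Boolean problems solvable in polynomial time by a constant-free Blum–Shub–Smale machine over the reals. They also showed that this class lies in the counting hierarchy. Thus the Fermat–Weber problem can be solved exactly with polynomially many arithmetic operations. Conversely, a polynomial-time Turing machine for it could simulate every polynomial-time algorithm that uses exact rational arithmetic.

A natural way to compare two costs is to compute enough bits of each. Our second theorem shows, without any assumption, that exponentially many bits can be needed.

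**Theorem 2.** *The smallest nonzero value of $|\Phi^*(G)-\Phi^*(H)|$ over graphs $G,H$ with $m$ edges is $2^{-2^{\Theta(m)}}$. The same holds for bipartite graphs of maximum degree at most $200$.*

The difficulty persists when the required output is only a partition. Let $k$-$\mathsf{Improve}$ be the problem of deciding whether a given $k$-clustering of integer points is suboptimal for the $k$-median objective. Its analogue for $k$-means is trivially in $\mathsf{NP}$.

**Theorem 3.** *For every $k\ge2$, the problem $k$-$\mathsf{Improve}$ belongs to $\mathsf{NP}^{\mathsf{PosSLP}}$ and is $\mathsf{PosSLP}$-hard. Hardness holds even if the optimum is promised to be one of two given clusterings that differ in a single point. Consequently, $k$-$\mathsf{Improve}\in\mathsf{NP}$ if and only if $\mathsf{PosSLP}\in\mathsf{NP}$.*

*Scope.* The dimension is part of the input. Our algorithm also decides whether $\Phi^*(\mathcal X)$ exceeds a given rational number, but we do not prove $\mathsf{PosSLP}$-hardness for that special case of comparison.

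### 1.1 Related Work

Bajaj [Baj88] proved that the median of five points in the plane need not be expressible by radicals. Chandrasekaran and Tamir [CT90] studied the problem as an algebraic optimization problem and applied the ellipsoid method to it. Cohen *et al.* [CLMPS16] compute a $(1+\varepsilon)$-approximation in time $O(nd\log^3(n/\varepsilon))$.

For Euclidean $k$-median, hardness of approximation was proved in [BGJ20] under the Unique Games Conjecture, using the embedding of Awasthi *et al.* [ACKS15]. Independently, Cohen-Addad, Karthik and Lee [CKL22] proved $\mathsf{NP}$-hardness of approximation under randomized reductions. Karthik and Minzer [KM26] recently obtained fine-grained lower bounds. As they note, the known exact algorithms assume that $1$-medians can be found efficiently. These hardness results all concern the choice of the partition, and none applies to a single cluster.

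The only earlier lower bound we know for a single cluster is folklore. The set $\{\pm v_1,\dots,\pm v_n\}$ has cost $2\sum_i\|v_i\|$, so comparing costs includes the sum-of-square-roots problem [GGJ76]. That problem lies in $\mathsf P^{\mathsf{PosSLP}}$ [Tiw92, ABKM09]. It is not known to be $\mathsf{PosSLP}$-hard, or to require more than polynomially many bits of precision.

Problems known to be $\mathsf{PosSLP}$-hard include semidefinite feasibility [TV08] and the computation of three-player Nash equilibria [EY10]. Bürgisser and Jindal [BJ24] showed that, under a constructive form of the radical conjecture, $\mathsf{PosSLP}\in\mathsf{BPP}$ implies $\mathsf{NP}\subseteq\mathsf{BPP}$.

### 1.2 Comparison with [BGJ20] and Technical Contribution

The authors of [BGJ20] avoid computing $\Phi^*(G)$. They decompose $G$ into small graphs and add up lower bounds for the pieces. Theorem 1 shows that the exact comparisons they avoid are $\mathsf{PosSLP}$-hard on their own class of graphs.

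A semidefinite program can enforce each gate of a circuit by a constraint. The Fermat–Weber problem has no constraints, and every coordinate of the median affects every other. We therefore simulate the circuit approximately, with doubly exponentially small relative error. Three observations make this possible.

1. Represent a wire by two vertices, and its signal by the difference of their coordinates in the median. A parity gadget on three wires then pushes each signal toward a multiple of the product of the other two.
2. A chain of these gadgets produces a nonzero, doubly exponentially small signal. At that scale, the effect of a gate on its own inputs is negligible.
3. The multipliers are algebraic numbers that we cannot control. However, the graph can be made so regular that all gates of a layer have almost exactly the same multiplier. A common multiplier does not affect signs.

The parity gadget is that of Cai, Fürer and Immerman [CFI92], and Grohe [Gro99] used such gadgets to simulate Boolean circuits. Computing on doubly exponentially small numbers, and extracting multiplication from a Taylor expansion, are ideas from real complexity theory; see [EY10, MS21].

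Our algorithm follows Tiwari's plan [Tiw92] of combining Newton's method with a separation bound. The difficulty is that the median could be extremely close to an input point, where $\Phi$ is not differentiable. We apply Newton's method to a primal–dual system of the kind used in numerical work [ACCO00], and we bound its condition number independently of this distance.

## 2 Useful Facts and Inequalities

The first fact collects the standard optimality conditions; see [Kuh73].

**Fact 1.** *Every median lies in the convex hull of $\mathcal X$. A non-collinear multiset has a unique median, and a collinear one has a median at an input point. A point $x\notin\mathcal X$ is a median if and only if $\sum_p (x-p)/\|x-p\|=0$. An input point $q$ of multiplicity $w$ is a median if and only if $\big\|\sum_{p\ne q}(q-p)/\|q-p\|\big\|\le w$.*

**Fact 2.** *Let $\varphi(\alpha,y)$ be a conjunction of polynomial equations and inequalities of degree at most two, with integer coefficients of at most $\tau$ bits. Suppose exactly one real $\alpha$ satisfies $\exists y\in\mathbb R^r\,\varphi(\alpha,y)$. Then $\alpha=0$ or $|\alpha|\ge2^{-\tau2^{O(r)}}$.*

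Indeed, quantifier elimination [BPR06, Theorem 14.16] describes $\{\alpha\}$ by univariate integer polynomials with coefficients of $\tau2^{O(r)}$ bits. A nonzero one among them vanishes at $\alpha$, and Cauchy's root bound applies.

For $J\subseteq\{1,2,3\}$, write $\partial_J=\prod_{i\in J}\partial_i$.

**Lemma 4.** *Let $H$ be smooth on the box with corners $y_\sigma=(y_i+\sigma_i\delta_i)_{i=1}^3$, where $\sigma\in\{\pm1\}^3$. For every $J$ there is a point $\xi$ of the box such that*
$$\sum_{\sigma}\Big(\prod_{i\in J}\sigma_i\Big)H(y_\sigma)=8\Big(\prod_{i\in J}\delta_i\Big)\partial_JH(\xi).$$

*Proof.* Apply $f(y+\delta)-f(y-\delta)=\delta\int_{-1}^1f'(y+t\delta)\,dt$ in each variable of $J$. The left side becomes $8\prod_{i\in J}\delta_i$ times an average of $\partial_JH$ over points of the box. A continuous function on a box attains every such average. ∎

## 3 Hardness of the Fermat–Weber Problem

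We first put the program in a regular form and then turn it into a graph.

### 3.1 Layered Circuits

A *layered circuit* has layers $0,\dots,\ell$, where $\ell=L+D$ and $L\ge D+6$. The widths satisfy $w_0=\dots=w_L=2$ and $w_j\in\{w_{j-1},2w_{j-1}\}$. The *wires* of layer $j$ are the pairs $(j,i)$ with $i\in\mathbb Z/w_j\mathbb Z$. For $j\ge1$, the *window* of $(j,i)$ is the set
$$\{(j-1,\ (i+t)\bmod w_{j-1}) : -2\le t\le2\}.$$
Both wires of layer $0$ have value $1$. Every other wire $c$ has value
$$\operatorname{val}(c)=\sum_{\{a,b\}}\gamma_{c,\{a,b\}}\operatorname{val}(a)\operatorname{val}(b),\qquad \gamma_{c,\{a,b\}}\in\{-1,0,1\},$$
where the sum is over pairs of distinct wires in its window. In layers $1,\dots,L$, every coefficient is $1$.

**Lemma 5.** *Given a program computing $N$, one can construct in polynomial time a layered circuit with $w_\ell\ge8$ and*
$$\operatorname{val}(\ell,0)=\operatorname{val}(\ell,2)=1,\qquad \operatorname{val}(\ell,1)=2N-1.$$
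*The parameter $L$ can be increased without changing the later layers.*

*Proof.* Take a program of length $t$ for $2N-1$. After layer $L$, double the width until it is at least $2t+8$, giving each wire the value $1\cdot1$. From then on keep the width fixed. Each even position keeps the value $1$ by multiplying two even positions in its window. The odd positions serve as registers arranged on a cycle.

The window of a register contains its old value, the two neighboring registers, and two copies of $1$. In one layer a register can therefore keep its value, copy a neighbor, or take the sum, difference or product of its two neighbors. In particular, adjacent registers can be swapped.

To execute an instruction, move its operands to the two sides of an unused register by $O(t)$ swaps. If the operands coincide, first copy the operand into a scratch register. This gives $D=O(t^2)$, and any $L\ge D+6$ may be used. ∎

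### 3.2 Construction of the Instance

We define a list of *triples* of wires. Each triple $T$ has a level and a sign $s_T\in\{\pm1\}$.

- For each wire $c$ of layer $j\ge1$ and each pair $\{a,b\}$ in its window, include two copies of $\{a,b,c\}$ whose signs add up to $2\gamma_{c,\{a,b\}}$. These triples have *level* $j$ and *head* $c$.
- For each $i\in\mathbb Z/w_\ell\mathbb Z$, include $\{(\ell,i),(\ell,i+1),(\ell,i+2)\}$ at level $\ell+1$. The triple with $i=0$ is called $T^*$, and its sign is a parameter $s$. The others have sign $+1$.

> *Construction of $G_s$.* Create two vertices $c^+,c^-$ for every wire $c$. For every triple $T=\{a,b,c\}$ and every $\alpha,\beta,\sigma\in\{\pm1\}$ with $\alpha\beta\sigma=s_T$, create a *middle vertex* adjacent to $a^\alpha$, $b^\beta$ and $c^\sigma$. Finally, add isolated edges so that the number $m$ of edges exceeds a sufficiently large absolute constant. Use the same $m$ for both values of $s$.

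All constants hidden by $O$, $\Omega$ and $\Theta$ in Sections 3 and 4 are absolute.

A wire is the head of at most $20$ triples. It lies in at most ten windows, and so belongs to at most $80$ other triples. Each triple containing $c$ gives each of $c^+,c^-$ two neighbors. Hence $G_s$ is bipartite and has maximum degree at most $200$.

Partition the vertices into *classes*: the wire vertices $\mathcal W_j$ of layer $j$, the middle vertices $\mathcal M_j$ of level $j$, and the endpoints of the isolated edges. The shift $(j,i)\mapsto(j,i+1)$ preserves the list of unsigned triples. Thus all wires of a layer lie in the same number of triples of each level, and we obtain the following property.

**(Regularity)** *Two vertices in the same class have the same number of neighbors in every class.*

We break the symmetry between $+$ and $-$ by adding a *seed*. Let $a_0,b_0$ be the wires of layer $0$. The seed $S$ is one of the following sets:

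- the empty set;
- the *path seed* $\{e_o+e_{a_0^+},\ e_o+e_{b_0^+}\}$, where $o$ is a new vertex;
- a *point seed* $\{\Lambda(e_{a_0^+}+e_{b_0^+})\}$, where $\Lambda\ge1$.

Put $\mathcal X_s=\mathcal X(G_s)\cup S$. With the path seed, this is again the point set of a bipartite graph of maximum degree at most $200$. The other two seeds are used in Section 6.

### 3.3 Correctness

Let $x$ be the median of $\mathcal X_s$. Define the *signal* of a wire $c$ by
$$\delta_c=\tfrac12(x_{c^+}-x_{c^-}).$$
The reduction rests on two lemmas, which are proved in Section 4.

**Lemma 6.** *If $S=\emptyset$, all signals are zero. Otherwise, every wire $c$ of layer $\ell$ satisfies $|\delta_c|\le m^{-2^{L-1}}$, and $\delta_c$ has the sign of $\operatorname{val}(c)$ whenever $\operatorname{val}(c)\ne0$.*

**Lemma 7.** *Let $\pi$ be the product of the three signals of $T^*$. There is a number $\kappa$ with $\Omega(m^{-2})\le\kappa\le O(1)$ such that*
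$$\Phi^*(\mathcal X_{-s})-\Phi^*(\mathcal X_s)\le s\kappa\pi+O(\pi^2).$$

They give the properties of the reduction directly.

**Theorem 8.** *If $S=\emptyset$, then $\Phi^*(\mathcal X_+)=\Phi^*(\mathcal X_-)$. If $S\neq\emptyset$, the following hold.*

1. *If $N>0$, then $\delta_{(\ell,1)}>0$ and $\Phi^*(\mathcal X_+)<\Phi^*(\mathcal X_-)$.*
2. *If $N\le0$, then $\delta_{(\ell,1)}<0$ and $\Phi^*(\mathcal X_+)>\Phi^*(\mathcal X_-)$.*
3. *$|\Phi^*(\mathcal X_+)-\Phi^*(\mathcal X_-)|\le2^{-2^L}$.*

*Proof.* If $S=\emptyset$, then $\pi=0$, and Lemma 7 for both values of $s$ gives equality.

Suppose $S\ne\emptyset$. By Lemmas 5 and 6, for either value of $s$, both $\delta_{(\ell,1)}$ and $\pi$ have the sign of $2N-1$. Moreover,
$$0<|\pi|\le m^{-3\cdot2^{L-1}}\le m^{-96}.$$
Take $s$ opposite to the sign of $2N-1$. The bound in Lemma 7 is then negative, which proves items 1 and 2. Applying Lemma 7 for both values of $s$ proves item 3. ∎

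With the path seed, Theorem 8 proves both hardness statements of Theorem 1.

## 4 The Median of a Circuit Graph

We derive equations for the signals, solve them approximately, and then compare the two costs.

### 4.1 Equations for the Signals

Let $I=[0,500/m]$.

**Lemma 9.** *Every coordinate of the median $x$ lies in $I$. Define*
$$R=2+\|x\|^2,\qquad \mu=\sum_{p\in\mathcal X_s}\frac1{\|x-p\|},\qquad g(t)=\frac1{\mu\sqrt{R-2t}}.$$
*Then $2\le R\le3$ and $m/2\le\mu\le m$. Every vertex $u$ of $G_s$ satisfies*
$$x_u=\tau_u+\sum_{v:\,uv\in E(G_s)}g(x_u+x_v),\tag{1}$$
*where $\tau_u>0$ if $S\neq\emptyset$ and $u\in\{a_0^+,b_0^+\}$, and $\tau_u=0$ otherwise.*

*Proof.* Let $Q$ be the set of vectors with coordinates in $I$ and coordinate sum at most $5$. For $y\in Q$ we have $\|y\|^2\le2500/m$. Hence $\|y-p\|$ is within one percent of $\|p\|$ for every $p\in\mathcal X_s$, and $\mu(y)=\sum_p\|y-p\|^{-1}$ lies in $[m/2,m]$. Consider the Weiszfeld map
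$$y\longmapsto\frac1{\mu(y)}\sum_p\frac p{\|y-p\|}.$$
The sum has at most $m+2$ terms. Each has two nonzero coordinates, both in $(0,1]$, and at most $200$ terms contribute to any coordinate. So the map sends $Q$ into $Q$, and it has a fixed point by Brouwer's theorem. By Fact 1, this fixed point is $x$.

Since $\|x-e_u-e_v\|^2=R-2(x_u+x_v)$, the fixed-point equation is (1), with $\tau_u$ the contribution of the seed. ∎

From now on $R$, $\mu$ and $g$ are fixed. On $[0,1/2]$, the function $g$ and its first three derivatives are positive and of order $\Theta(1/m)$.

We next eliminate the middle vertices. For $y\in I^3$, the contraction principle shows that
$$M=g(M+y_1)+g(M+y_2)+g(M+y_3)\tag{2}$$
has a unique solution $M=M(y)$ in $[0,1/4]$. By (1), a middle vertex whose neighbors have coordinates $y_1,y_2,y_3$ has coordinate $M(y)$. Its contribution to the equation of its first neighbor is
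$$h(y)=g(M(y)+y_1).$$

By the implicit function theorem, $M$ is smooth and
$$\partial_iM=\frac{g'(M+y_i)}{1-\sum_{k=1}^3 g'(M+y_k)}=\Theta(1/m).$$
This expression increases in every variable, so $\partial_2\partial_3M\ge0$. Differentiating it twice more shows that all derivatives of $M$ and $h$ of orders one to three are $O(1/m)$. Also,
$$\partial_2\partial_3h=g''(M+y_1)\,\partial_2M\,\partial_3M+g'(M+y_1)\,\partial_2\partial_3M\ge\Omega(m^{-3}).\tag{3}$$

Fix a wire $c$, and subtract equation (1) for $c^-$ from equation (1) for $c^+$. By Lemma 4, a triple $T=\{a,b,c\}$ contributes
$$\sum_{\sigma,\alpha,\beta}\sigma\,\frac{1+s_T\sigma\alpha\beta}2\,h(x_{c^\sigma},x_{a^\alpha},x_{b^\beta})
=4\delta_c\,\partial_1h(\xi_{T,c})+4s_T\delta_a\delta_b\,\partial_2\partial_3h(\xi'_{T,c}).$$
Here $\xi_{T,c}$ and $\xi'_{T,c}$ lie in the box with corners $(x_{c^\pm},x_{a^\pm},x_{b^\pm})$, and we list $a,b$ in order of their layers. Solving for $\delta_c$ gives
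$$\delta_c=\tau'_c+\sum_{T=\{a,b,c\}}s_TK_{T,c}\,\delta_a\delta_b,
\qquad
K_{T,c}=\frac{2\,\partial_2\partial_3h(\xi'_{T,c})}{1-2\sum_{T'\ni c}\partial_1h(\xi_{T',c})}.\tag{4}$$
The term $\tau'_c$ is positive if $S\ne\emptyset$ and $c$ is in layer $0$, and is zero otherwise. By (3),
$$\Omega(m^{-3})\le K_{T,c}\le O(1/m).\tag{5}$$
In particular, $\sum_{T\ni c}K_{T,c}\le1/2$.

### 4.2 Proof of Lemma 6

The *oscillation* of a class is the largest difference between two coordinates of $x$ on it. Suppose a class contains no vertex with $\tau_u>0$, and suppose that it and all adjacent classes have oscillation at most $\omega$. For two vertices $u,u'$ of this class, match their neighbors using regularity. Equation (1) gives
$$|x_u-x_{u'}|\le200\cdot O(1/m)\cdot2\omega\le\omega/2.\tag{6}$$

If $S=\emptyset$, apply (6) with $\omega$ the largest oscillation of any class. It gives $\omega=0$, so all signals vanish. For the rest of the proof, assume $S\ne\emptyset$.

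**Step 1: the signals decay doubly exponentially.** Let $\omega_j$ be the largest $|\delta_c|$ in layer $j$, and put $\omega_{\ell+1}=0$. By Lemma 9, every $\omega_j$ is at most $m^{-1/2}$.

For $c$ in layer $j$, let $f_c$ be the part of the sum in (4) that comes from triples of level $j+1$. Such a triple has a second wire in layer $j$ and a third in layer $j$ or $j+1$. Therefore
$$|f_c|\le\tfrac12\,\omega_j\max(\omega_j,\omega_{j+1})\le\tfrac12\,\omega_j.\tag{7}$$
For $j\ge1$, equation (4) now gives $\omega_j\le\frac12\omega_{j-1}^2+\frac12\omega_j$. Hence
$$\omega_j\le\omega_{j-1}^2\qquad\text{and}\qquad\omega_j\le m^{-2^{j-1}}.\tag{8}$$
This proves the size bound in the lemma.

**Step 2: the signal in layer $L$ is positive.** For $j\le L$, exchanging the two wires of layer $j$ extends to an automorphism of $G_s$ that preserves the seed. The median is unique, so the two wires have the same pair of coordinates. Call their common signal $\delta^{(j)}$.

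By (4) and (7), $\delta^{(j)}=P_j+f$ with $|f|\le|\delta^{(j)}|/2$. Here $P_0>0$, and for $j\geq1$ the number $P_j$ is a positive multiple of $(\delta^{(j-1)})^2$. By induction, $\delta^{(j)}>0$ for all $j\le L$.

Set $\varepsilon=\delta^{(L)}$ and $\eta=\sqrt\varepsilon$. Since $L\ge D+6$, inequality (8) gives
$$0<\eta\le m^{-16\cdot2^D}.\tag{9}$$

**Step 3: the multipliers in a layer almost agree.** Let $\omega$ be the largest oscillation among the classes $\mathcal W_j$ with $j\ge L$ and $\mathcal M_j$ with $j>L$. Inequality (6) applies to all of them except $\mathcal W_L$, whose oscillation is $2\varepsilon$. Thus $\omega=2\varepsilon$.

Let $c,c'$ be wires in the same layer $j>L$, and let $T\ni c$ and $T'\ni c'$ have the same level. The points $\xi_{T,c}$ and $\xi_{T',c'}$ differ by at most $2\varepsilon$ in each coordinate. So do $\xi'_{T,c}$ and $\xi'_{T',c'}$. Since $c$ and $c'$ lie in equally many triples of each level, the formula in (4) gives $K_{T,c}-K_{T',c'}=O(\varepsilon)$.

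By (5) and (9), the relative difference is $O(m^3\varepsilon)\le\eta$. So for each $L<j\le\ell$ there is a number $K_j>0$ such that every triple $T$ with head $c$ in layer $j$ satisfies
$$K_{T,c}=(1+\eta_T)K_j,\qquad|\eta_T|\le\eta.$$

**Step 4: the signals follow the circuit.** Define positive scales by $\theta_L=\varepsilon$ and $\theta_j=2K_j\theta_{j-1}^2$. For $c$ in layer $j\ge L$, put $v_c=\delta_c/\theta_j$. For $j>L$,
$$v_c=\frac12\sum_Ts_T(1+\eta_T)v_av_b+\frac{f_c}{\theta_j},
\qquad
\operatorname{val}(c)=\frac12\sum_Ts_T\operatorname{val}(a)\operatorname{val}(b).$$
Both sums run over the at most $20$ triples $T=\{a,b,c\}$ with head $c$. If $V_j$ is the largest $|v_c|$ in layer $j$, then (7) and (8) give $|f_c|/\theta_j\le\varepsilon V_j$.

Let $B_i=100^{2^i-1}$, so that $B_0=1$ and $B_i=100B_{i-1}^2$. We claim that in layer $L+i$,
$$|v_c|,\ |\operatorname{val}(c)|\le B_i
\qquad\text{and}\qquad
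|v_c-\operatorname{val}(c)|\le\eta B_i^2.$$
For $i=0$ we have $v_c=\operatorname{val}(c)=1$. For the induction step, write $B=B_{i-1}$. Then $|\operatorname{val}(c)|\le10B^2$. Also $V_{L+i}\le20B^2+\varepsilon V_{L+i}$, so $V_{L+i}\le40B^2$. Finally,
$$|v_c-\operatorname{val}(c)|\le10\cdot2B\cdot\eta B^2+10\eta B^2+40\varepsilon B^2\le70\eta B^3\le\eta B_i^2.$$
This proves the claim.

By (9), the error in the last layer is at most $m^{-16\cdot2^D}\,10^{4\cdot2^D}<1/2$. Since $\operatorname{val}(c)$ is an integer and $\theta_\ell>0$, Lemma 6 follows. ∎

### 4.3 Proof of Lemma 7

The graphs $G_s$ and $G_{-s}$ differ only in the four middle vertices of $T^*=\{a,b,c\}$. Define a center $x'$ for $\mathcal X_{-s}$ as follows. The new middle vertex adjacent to $c^\sigma,a^\alpha,b^\beta$ receives the coordinate $M(x_{c^\sigma},x_{a^\alpha},x_{b^\beta})$. All other coordinates are those of $x$.

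For a smooth function $H$ on $I^3$, write
$$\Delta H=\Big(\sum_{\sigma\alpha\beta=-s}-\sum_{\sigma\alpha\beta=s}\Big)H(x_{c^\sigma},x_{a^\alpha},x_{b^\beta}).$$
By Lemma 4,
$$\Delta H=-8s\pi\,\partial_1\partial_2\partial_3H(\xi)\quad\text{for some }\xi\in I^3.\tag{10}$$
We use the functions
$$A(y)=\sum_{i=1}^3\big(R-2M(y)-2y_i\big)^{1/2},\qquad
C(y)=\sum_{i=1}^3\big(R-2M(y)-2y_i\big)^{-1/2}.$$
The third derivatives of $M^2$ and $C$ are $O(1)$. Therefore
$$t:=\|x'\|^2-\|x\|^2=\Delta(M^2)=O(|\pi|),\qquad\Delta C=O(|\pi|).$$

For $p\in\mathcal X_{-s}$, put $\rho_p=(\|x'-p\|^2-t)^{1/2}$. If $p$ comes from an edge $uv$ at a new middle vertex, then $\rho_p=(R-2x'_u-2x'_v)^{1/2}$. For every other point, $\rho_p=\|x-p\|$. It follows that
$$\sum_p\rho_p=\Phi^*(\mathcal X_s)+\Delta A,\qquad\sum_p\frac1{\rho_p}=\mu+\Delta C.$$
By concavity, $\|x'-p\|=\sqrt{\rho_p^2+t}\le\rho_p+t/(2\rho_p)$. Summing over $p$ gives
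$$\Phi^*(\mathcal X_{-s})\le\Phi^*(\mathcal X_s)+\Delta\Psi+O(\pi^2),
\qquad\text{where }\Psi=A+\tfrac\mu2M^2.$$
Equation (2) implies
$$\partial_1\Psi=-\mu\,g(M+y_1)+\mu\Big(M-\sum_ig(M+y_i)\Big)\partial_1M=-\mu h.$$
So (10) gives $\Delta\Psi=s\kappa\pi$ with $\kappa=8\mu\,\partial_2\partial_3h(\xi)$. The bounds on $\kappa$ follow from $\mu=\Theta(m)$ and $\Omega(m^{-3})\le\partial_2\partial_3h\le O(1/m)$. ∎

## 5 An Exact Algorithm

In this section, an *operation* is an addition, subtraction, multiplication, division or comparison of rational numbers. Polynomially many operations can be simulated in $\mathsf P^{\mathsf{PosSLP}}$ by storing each numerator and denominator as a straight-line program [ABKM09]. The next theorem therefore completes the proof of Theorem 1.

**Theorem 10.** *Suppose we are given multisets of integer points, and an integer affine combination of their optimal costs and of the median coordinates of the non-collinear ones. The sign of this combination can be found with polynomially many operations.*

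Let $\nu$ be the input length. A quantity is *moderate* if its norm is at most $2^{\operatorname{poly}(\nu)}$. It is *accessible* if, given $t$, we can approximate it within $2^{-2^t}$ using $\operatorname{poly}(\nu,t)$ operations. The square root of a moderate positive integer $a$ is accessible, by binary search followed by the iteration $y\mapsto(y+a/y)/2$.

Let $\mathcal X$ have distinct points $p_1,\dots,p_n$ with multiplicities $w_1,\dots,w_n$. Consider the following square system in the unknowns $x,u_i\in\mathbb R^d$ and $r_i\in\mathbb R$:
$$x-p_i-r_iu_i=0,\qquad\tfrac12(\|u_i\|^2-1)=0\quad(1\le i\le n),\qquad\sum_iw_iu_i=0.\tag{11}$$
Suppose no input point is a median. By Fact 1, the system then has exactly one solution with all $r_i>0$. In this solution $x$ is the median and $\sum_iw_ir_i=\Phi^*(\mathcal X)$.

**Lemma 11.** *If no input point is a median, this solution is accessible.*

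*Proof of Theorem 10.* Suppose $\alpha$ is accessible and has a defining formula of polynomial size as in Fact 2. Then $\alpha=0$ or $|\alpha|\ge\beta$, where $\beta=2^{-2^{\operatorname{poly}(\nu)}}$ can be computed by repeated squaring. We find the sign of $\alpha$ by approximating it within $\beta/3$ and comparing the result with $\pm\beta/2$.

First apply this procedure to
$$\Big\|\sum_{i\ne j}w_i\frac{p_j-p_i}{\|p_j-p_i\|}\Big\|^2-w_j^2$$
for each $j$. This number is a quadratic polynomial in square roots of integers, so both conditions hold. By Fact 1, we learn whether some input point is a median.

If one is, we know a median, and the cost is a sum of square roots. Otherwise Lemma 11 applies, and (11) with $r_i>0$ is a defining formula. In either case the required costs and coordinates are accessible and have defining formulas of polynomial size. The same is then true of the given affine combination. ∎

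*Proof of Lemma 11.* By Fact 1, the points are not collinear. Let $\rho\ge|\mathcal X|\operatorname{diam}(\mathcal X)+1$ be a moderate integer. We first observe that
$$\text{every line is at distance at least }1/(4\rho)\text{ from some }p_i.\tag{12}$$
To see this, take a nondegenerate triangle of input points, with side vectors $v,v'$. By integrality, $\|v\wedge v'\|\ge1$. If all three vertices are within $\lambda$ of a line, the components of $v$ and $v'$ orthogonal to the line have length at most $2\lambda$. Then $\|v\wedge v'\|\le4\lambda\rho$, which proves (12).

**A starting point.** Let $x$ be the median, and let $y\neq x$ satisfy $\Phi(y,\mathcal X)\le\Phi^*(\mathcal X)+1$. Along the segment from $x$ to $y$, every distance to an input point is at most $\rho$. By (12), one of these distances has second derivative at least $1/(16\rho^5)$ along the segment. The others are convex. Hence
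$$\Phi(y,\mathcal X)-\Phi^*(\mathcal X)\ge\frac{\|y-x\|^2}{32\rho^5}.$$
The ellipsoid method minimizes $\Phi$ to additive error $2^{-b}$ in time $\operatorname{poly}(\nu,b)$ [GLS88, CT90]. So we can compute $x$, and hence each $r_i$, to any polynomial number of bits.

Let $p_1$ be an input point nearest to a $1/6$-approximation of $x$. Distinct input points are at least $1$ apart, so $r_i\ge1/3$ for $i\ge2$. We can therefore compute
$$u_i=\frac{x-p_i}{r_i}\quad(i\ge2),\qquad u_1=-\frac1{w_1}\sum_{i\ge2}w_iu_i$$
to polynomially many bits as well. No division by $r_1$ is needed.

**The Jacobian has a moderate inverse.** At the solution, the Jacobian of (11) maps $(\dot x,\dot r,\dot u)$ to
$$\Big(\big(\dot x-\dot r_iu_i-r_i\dot u_i\big)_i,\ \ \big(\langle u_i,\dot u_i\rangle\big)_i,\ \ \sum_iw_i\dot u_i\Big).$$
Suppose this image has norm at most $1$. We show that $(\dot x,\dot r,\dot u)$ is moderate. Write $\approx$ for equality up to a moderate additive term, and put
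$$P_i=\mathrm{Id}-u_iu_i^{\mathsf T},\qquad H=\sum_{i\ge2}\frac{w_i}{r_i}P_i,\qquad\lambda=\frac{r_1}{w_1}.$$
The matrix $H$ is positive semidefinite, and both $H$ and $\lambda$ are moderate.

For $i\ge2$, the first two components give $\dot u_i\approx P_i\dot x/r_i$. The third component then gives $w_1\dot u_1\approx-H\dot x$. Substituting this into the first two components for $i=1$ yields
$$(\mathrm{Id}+\lambda H)\dot x\approx\dot r_1u_1,\qquad\langle u_1,H\dot x\rangle\approx0.$$
Hence $\dot r_1\langle u_1,H(\mathrm{Id}+\lambda H)^{-1}u_1\rangle\approx0$. The coefficient of $\dot r_1$ is at least $\langle u_1,Hu_1\rangle/(1+\lambda\|H\|)$. If $\mathcal L$ is the line through $x$ and $p_1$, then (12) gives
$$\langle u_1,Hu_1\rangle=\sum_{i\ge2}\frac{w_i\operatorname{dist}(p_i,\mathcal L)^2}{r_i^3}\ge\frac1{16\rho^5}.$$
Thus $\dot r_1$ is moderate. So, in turn, are $\dot x$, all $\dot u_i$, and all $\dot r_i$. The Jacobian is therefore invertible, and its inverse has norm at most a computable moderate number $\Gamma\ge1$.

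**Newton's method.** The Jacobian of (11) is a $2$-Lipschitz function of the unknowns. At distance $e\le1/(4\Gamma)$ from the solution, its inverse has norm at most $2\Gamma$. One Newton step therefore reduces the error to at most $2\Gamma e^2$.

We can compute a starting point with $e\le1/(4\Gamma)$. After $t$ steps the error is at most $2^{-2^t}$, and each step solves one rational linear system. ∎

## 6 Consequences for Precision and Clustering

### 6.1 The Smallest Gap Between Two Costs

*Proof of Theorem 2.* Apply Theorem 8, with the path seed, to one fixed program. Each of the layers $1,\dots,L$ contributes four triples, and hence $48$ edges. Before padding, the two graphs have $48L+O(1)$ edges.

Given a large $m$, take $L=\lfloor m/50\rfloor$ and pad both graphs to exactly $m$ edges. Their costs are distinct and differ by at most $2^{-2^{\lfloor m/50\rfloor}}$.

For the other direction, take any graph with $m$ edges. We may delete isolated vertices, so the dimension is at most $2m$. Its cost is $\sum_pr_p$, where $r_p\ge0$, $r_p^2=\|x-p\|^2$, and $x$ is a median. If an input point is a median, specify $x$ explicitly. Otherwise specify it by the equations $r_p\lambda_p=1$ and $\sum_p\lambda_p(x-p)=0$. The difference of two costs is thus defined by a quadratic formula with $O(m)$ variables and bounded coefficients. By Fact 2, it is zero or has absolute value at least $2^{-2^{O(m)}}$. ∎

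### 6.2 Euclidean $k$-Median

*Proof of Theorem 3.* To verify that a clustering is suboptimal, guess another one and compare the two costs using Theorem 10. This shows membership in $\mathsf{NP}^{\mathsf{PosSLP}}$.

For hardness, first let $k=2$. Identify the vertex sets of $G_+$ and $G_-$ by a bijection that fixes the wire vertices. Let $z=\Lambda(e_{a_0^+}+e_{b_0^+})$ with $\Lambda=2m+3$. The instance consists of the origin and the two sets
$$\mathcal Y_+=\mathcal X(G_+)-z,\qquad\mathcal Y_-=z-\mathcal X(G_-).$$
Let $\mathcal C_\pm$ be the clustering that separates these sets and puts the origin with $\mathcal Y_\pm$.

With centers $-z$ and $z$, each of $\mathcal C_+$ and $\mathcal C_-$ costs at most $\sqrt2(\Lambda+2m)$. Every other $2$-clustering has a cluster that meets both $\mathcal Y_+$ and $\mathcal Y_-$. Such a cluster costs at least $\sqrt2(2\Lambda-2)$, which is larger. So the optimum is $\mathcal C_+$ or $\mathcal C_-$.

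Translations and reflections preserve costs. Therefore
$$\operatorname{cost}(\mathcal C_\pm)=\Phi^*\big(\mathcal X(G_\pm)\cup\{z\}\big)+\Phi^*(G_\mp).$$
Theorem 8 with the empty seed gives $\Phi^*(G_+)=\Phi^*(G_-)$. Theorem 8 with the point seed then shows that $\mathcal C_-$ is suboptimal exactly when $N>0$.

For $k>2$, add the points $10z,20z,\dots,10(k-2)z$. Each is at distance at least $8\|z\|$ from every other point, so each is a singleton in every optimal clustering. The argument above applies to the remaining two clusters.

The reduction is many-one, so $k$-$\mathsf{Improve}\in\mathsf{NP}$ implies $\mathsf{PosSLP}\in\mathsf{NP}$. Conversely, the substitution $N\mapsto1-N$ reduces $\mathsf{PosSLP}$ to its complement. So if $\mathsf{PosSLP}\in\mathsf{NP}$, it lies in $\mathsf{NP}\cap\mathsf{coNP}$, and then $\mathsf{NP}^{\mathsf{PosSLP}}=\mathsf{NP}$. ∎

## 7 Conclusion

Locating a Euclidean median and comparing two $1$-median costs are polynomial-time equivalent to $\mathsf{PosSLP}$, already for the point sets of bounded-degree bipartite graphs. Three questions remain open.

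1. What is the complexity in fixed dimension? Our reduction uses separate coordinates for each gate.
2. Is it $\mathsf{PosSLP}$-hard to compare one cost with a rational number? Our two costs are close to each other, but we do not control their distance from rationals of small height.
3. Is $k$-$\mathsf{Improve}$ complete for $\mathsf{NP}^{\mathsf{PosSLP}}$?
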